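# A 2M Rule for Stable Turnout When Groups Compete for M Large Prizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Smith, Bueno de Mesquita and LaGatta argue that, in a Poisson voting game, a prize for the most supportive group can stably mobilize only two groups, while a penalty for the least supportive group can mobilize any number. We show that these are the extreme cases of one rule. Suppose a party rewards its $M$ most supportive groups, voters have no policy preferences, and the ratio of prize to voting cost exceeds a threshold that depends only on $M$. Call an equilibrium stable if it is stable under replicator adjustment at every choice of group speeds, and consider equilibria with positive turnout whose weakest active groups still contain abstainers. The stable ones are exactly the high-turnout equilibria in which between $M+1$ and $2M$ groups supply equal expected support and the rest stay home. For large prizes and large groups, the upper bound $2M$ extends to two-party elections with unequal prizes, unequal costs and bounded, smoothly distributed policy preferences.

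## 1 Introduction

A party that observes ward-level returns can make wards compete for its favor. If it has five clinics to build, it can promise them to the five wards that deliver the most votes. How many wards will that promise mobilize? Voters in a ward that is far behind, or safely ahead, have little reason to turn out. The party therefore needs a race that stays close when expectations are disturbed.

Smith, Bueno de Mesquita and LaGatta (2016), henceforth SBL, study two such races. Their central conclusion is that high-turnout competition for one prize is stable only between two groups, whereas competition to escape one penalty is stable among any number. They prove that equilibria exist and compare pivot probabilities across groups. They do not specify an adjustment process, and their case for instability rests on a numerical example and a local calculation for three nearly equal groups.

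We classify the stable equilibria for any number $M$ of large prizes and any number $K>M$ of groups. Winner-take-all is the case $M=1$, and penalizing the last group is the case $M=K-1$. Stability means stability however fast or slowly each group adjusts. We consider equilibria with positive turnout whose weakest active groups have not run out of voters. The latter condition is automatic when groups are large enough.

Theorem 1 treats SBL's setting without policy differences. Once the ratio of prize to cost passes a threshold that depends only on $M$, every stable equilibrium has between $M+1$ and $2M$ active groups, all with the same expected turnout. Each set of that many sufficiently large groups supports exactly one. Five valuable clinics can thus mobilize from six to ten large wards, but not eleven. Equal turnout is a consequence of stability, since unequal equilibria exist even with one prize and three groups.

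Theorem 2 carries the bound $2M$ to the two-party model, for large prizes and groups and for bounded, smoothly distributed policy preferences. It allows close elections, unequal prizes and group-specific costs. Finally, we show that under the conditions of Theorem 1 a single tournament can outperform the paired contests that SBL recommend. In the large-prize limit, its advantage approaches a factor of two as $M$ grows.

## 2 Literature Review

Contingent prizes for groups of voters were introduced by Smith and Bueno de Mesquita (2012). SBL combine them with the tournaments of Lazear and Rosen (1981) and the Poisson games of Myerson (1998). Their Propositions 3, 4, 7 and 8 and their online appendix are the closest antecedents of our results. We know of no earlier classification of the stable equilibria of this game, even for $M=1$.

Counting rules are familiar from strategic voting. Cox (1994) derives an $M+1$ rule for viable candidates in $M$-seat districts, and Fey (1997) uses stability to discard non-Duvergerian equilibria under plurality rule. Our bound concerns groups of voters, and it agrees with Cox's only at $M=1$. Its intuition is closer to that of Gaba, Tsetlin and Winkler (2004), who find that contestants seek or avoid variance according to whether fewer or more than half of them win. The same curvature matters here near equal turnouts. Most of our work lies in handling arbitrary unequal turnouts, and the case of exactly $2M$ groups, where that curvature vanishes to first order.

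We borrow three ideas from probability. Likelihood ratio comparisons of order statistics appear in Lillo, Nanda and Shaked (2001). Lemma 1 is a Poisson tail inequality of Simmons type (see Perrin and Redside 2007), and we prove it by the single-crossing method used for such inequalities. Lemma 2 relies on the Gaussian isoperimetric inequality (Sudakov and Tsirelson 1974; Borell 1975).

## 3 Model Setup

There are $K$ groups, whose sizes are independent Poisson variables with means $n_k\ge1$. Each member of group $k$ votes for party $\mathcal A$ with probability $p_k$, at cost $c>0$, and otherwise abstains. The vote totals $A_k$ are then independent Poisson variables with means $\lambda_k=p_kn_k$, which we call *turnouts*. Policy preferences and a second party enter in Section 6.

Fix $1\le M<K$ and a floor $\iota\in\{0,1\}$. Group $k$ faces the cutoff
$$T_k=\max\{\iota,\ \text{the $M$th largest of }(A_j)_{j\ne k}\}.$$
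Each of its members receives $\zeta$ if $A_k\ge T_k$. With $M=1$ and $\iota=1$, this is SBL's winner-take-all rule. With $M=K-1$ and $\iota=0$, it is their penalty rule, and $\zeta$ is the value of being spared. Ties are treated as in their paper.

A group is *active* if $\lambda_k>0$ and *exhausted* if $\lambda_k=n_k$. The number of active groups is $m$. An active group with the greatest turnout is a *leader*, and one with the least turnout is a *laggard*.

We write $f_x$, $F_x$ and $\bar F_x=1-F_x$ for the Poisson mass, distribution and survival functions with mean $x$, with $f_x(t)=0$ for $t<0$. If $x\ge y>0$, the ratios $f_x/f_y$, $F_x/F_y$ and $\bar F_x/\bar F_y$ are nondecreasing in $t$. This *likelihood ratio property* also holds after an independent uniform $(0,1)$ variable is added to each count. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\partial_i=\partial/\partial\lambda_i$.

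## 4 Pivotality and Voting

By environmental equivalence (Myerson 1998), a voter regards the votes of everyone else as distributed like $A=(A_1,\dots,A_K)$. Her *prize pivot* $P_k$ is the probability that her vote secures a prize for her group $k$.

**Proposition 1.** *For $i\ne k$, let $h_{ik}(t)$ be the probability that exactly $M-1$ groups other than $i$ and $k$ cast more than $t$ votes. Then*
$$P_k=\mathbb E f_{\lambda_k}(T_k-1),\qquad \partial_kP_k=\mathbb E\big[f_{\lambda_k}(T_k-2)-f_{\lambda_k}(T_k-1)\big],\tag{1}$$
$$\partial_iP_k=\sum_{t\ge\iota}h_{ik}(t)f_{\lambda_i}(t)\big[f_{\lambda_k}(t)-f_{\lambda_k}(t-1)\big].\tag{2}$$

*Proof.* A vote is pivotal exactly when $A_k=T_k-1$. For bounded $\varphi$, differentiating the Poisson mass function gives
$$\partial_i\mathbb E\varphi(A)=\mathbb E[\varphi(A+e_i)-\varphi(A)],\tag{3}$$
where $e_i$ is the $i$th unit vector. This yields (1). Raising $A_i$ from $t$ to $t+1$ changes $T_k$ precisely when $t\ge\iota$ and exactly $M-1$ of the remaining rivals exceed $t$. In that event $T_k$ moves from $t$ to $t+1$, which yields (2). ∎

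To sign (2), we compare the two tails of a Poisson variable.

**Lemma 1.** *If $0\le r<s$ are integers and $F_x(r)\le\bar F_x(s)$, then $f_x(r)<f_x(s)$.*

*Proof.* The conclusion is equivalent to $x>\mu:=(s!/r!)^{1/(s-r)}$. Since $F_x(r)-\bar F_x(s)$ decreases in $x$, it suffices to show that this difference is positive at $x=\mu$.

For $i\ge1$, put $a_i=f_\mu(r+1-i)$ and $b_i=f_\mu(s+i)$. The inequality of arithmetic and geometric means gives $r+1\le\mu\le(r+s+1)/2$, so $a_1=f_\mu(s)>b_1$. For $i\le r+1$, passing from $i$ to $i+1$ multiplies $a_i/b_i$ by $(r+1-i)(s+1+i)/\mu^2$. This factor decreases in $i$ and reaches zero. Hence there is $i_0\ge1$ with $a_i\ge b_i$ for $i\le i_0$ and $a_i<b_i$ for $i>i_0$.

Telescoping the identity $(\mu-t)f_\mu(t)=\mu[f_\mu(t)-f_\mu(t-1)]$ gives
$$\sum_i(\mu-r-1+i)a_i=\mu f_\mu(r)=\mu f_\mu(s)=\sum_i(s-\mu+i)b_i .$$
The weights $w_i=\mu-r-1+i$ are positive, increasing and at most $s-\mu+i$. Therefore
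$$w_{i_0}\sum_i(a_i-b_i)>\sum_iw_i(a_i-b_i)\ge0.\qquad∎$$

**Proposition 2.** *Suppose $M<m\le2M$ and $k$ is a leader with $\lambda_k\ge2$. Then $\partial_iP_k>0$ for every other active group $i$.*

*Proof.* Drop the subscript $\lambda_k$ from $f$, $F$ and $\bar F$. Put
$$d(t)=f(t)-f(t-1),\qquad \omega=(F\bar F)^{M-1},\qquad R=\frac{h_{ik}f_{\lambda_i}}{\omega f}.$$
Expand $h_{ik}$ according to which $M-1$ groups exceed $t$. Each resulting term of $R$ is a product of $f_{\lambda_i}/f$, of $M-1$ ratios $\bar F_{\lambda_j}/\bar F$, of $m-1-M$ ratios $F_{\lambda_j}/F$, and of $F^{-(2M-m)}$. Thus $R$ is positive and nonincreasing. Since $d(t)$ has the sign of $\lambda_k-t$, equation (2) gives
$$\partial_iP_k\ge R(\lfloor\lambda_k\rfloor)\sum_{t\ge\iota}\omega(t)f(t)d(t).$$

To show that this sum is positive, write
$$\sum_{t\ge0}\omega fd=\frac12\sum_{t\ge0}\omega d^2+\frac12\sum_{t\ge0}\omega(t)\big[f(t)^2-f(t-1)^2\big].$$
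The last sum is zero if $M=1$. If $M\ge2$, each nonempty set $\{\omega>u\}$ with $u>0$ has the form $\{t:w<F(t)<1-w\}=\{r+1,\dots,s\}$, where $F(r)\le w<\bar F(s)$. Over this set the bracket sums to $f(s)^2-f(r)^2$. That is nonnegative by Lemma 1, or trivially if $r=-1$. Integrating over $u$ shows that
$$\sum_{t\ge0}\omega fd\ge\frac12\sum_{t\ge0}\omega d^2>0.$$

When $\iota=1$, we must subtract $\omega(0)f(0)^2$. Because $\lambda_k\ge2$, we have $d(1)\ge d(0)=f(0)$. Also $F(1)\le3e^{-2}<1/2$, so $\omega(1)\ge\omega(0)$. The terms $t=0,1$ on the right cover the subtraction, and the remaining terms have a positive sum. ∎

With at most $2M$ active groups, a leader's incentive therefore weakens whenever a rival falls back.

### 4.1 Asymptotic Behavior of Pivots

We use the local limit theorem with derivatives. Put $z=(t-x)/\sqrt x$. For $l=0,1,2$, as $x\to\infty$,
$$\frac{\partial^l}{\partial y^l}\Big[\sqrt x\,f_{x+y\sqrt x}(t)-\phi(z-y)\Big]\to0,\tag{4}$$
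uniformly over integers $t$ and bounded $y$. To see this, start from
$$f_x(t)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{x(e^{iu}-1)-itu}\,du,$$
substitute $u=v/\sqrt x$, and apply dominated convergence using $1-\cos u\ge2u^2/\pi^2$. The same inequality gives $f_x(t)\le\sqrt{\pi/(8x)}<x^{-1/2}$.

For $m>M$, let $S_m(x)$ be the pivot of an active group when all $m$ active groups have turnout $x$. Let $H$ be the distribution function of the $M$th largest of $m-1$ independent uniform variables, and define
$$\beta(w)=H'(w)=(m-1)\binom{m-2}{M-1}w^{m-1-M}(1-w)^{M-1},\qquad \kappa_{M,m}=\int\beta(\Phi(z))\phi(z)^2\,dz .$$

**Proposition 3.** *As $x\to\infty$, $x^{1/2}S_m(x)\to\kappa_{M,m}$ and $x^{3/2}S_m'(x)\to-\kappa_{M,m}/2$.*

*Proof.* The first limit follows from (1), (4) and the central limit theorem. For the second, drop the subscript $x$ and put $d(t)=f(t)-f(t-1)=-zf(t)/\sqrt x$. Adding the derivatives in (1) and (2) gives
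$$S_m'(x)=\sum_{t\ge0}d(t)\Big[\beta(F(t))f(t)-H(F(t+1))+H(F(t))\Big]+O(e^{-x}),$$
where the error accounts for the floor. By Taylor's theorem, the bracket equals
$$-\beta(F(t))\,d(t+1)-\tfrac12\beta'(F(t))f(t+1)^2+O(x^{-3/2}).$$
By (4), $x$ times the bracket is uniformly within $o(1)$ of the bounded continuous function $-(\beta(\Phi)\phi^2)'/(2\phi)$, evaluated at $z$. Under $f$, the variable $z$ has second moment one and is asymptotically normal. Hence
$$x^{3/2}S_m'(x)\to\frac12\int z\,\big(\beta(\Phi)\phi^2\big)'\,dz=-\frac{\kappa_{M,m}}2.\qquad∎$$

We now turn to unequal turnouts. Label the active groups so that $\lambda_1\ge\dots\ge\lambda_m$, where $m>M$. Write $x=\lambda_m$, and let $g$ and $G$ be the mass and distribution functions of $T_m$. For integers $\iota\le t<t'$,
$$\frac{G(t)}{G(t')}\le\Pr(\xi_1+\dots+\xi_{m-1}<M),\qquad \Pr(\xi_i=0)=\frac{F_{\lambda_i}(t)}{F_{\lambda_i}(t')},\tag{5}$$
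where the $\xi_i$ are independent Bernoulli variables. Indeed, the set of rivals exceeding $t'$ determines whether $T_m\le t'$. Given that set, the indicators of $A_i>t$ are independent and stochastically dominate the $\xi_i$.

**Proposition 4.** *Fix $M$ and $\iota$, and consider a sequence of profiles with $m>M$, in which $m$ and $K$ may vary.*

*(a) If $m>2M$ throughout and $x\to\infty$, then $\liminf\sqrt x\,\partial_mP_m/P_m>0$.*

*(b) Suppose $x\to x_0<\infty$, and put $t_0=\lfloor x_0\rfloor+1$. If $G(t_0)\to0$, then $\liminf\partial_mP_m/P_m>0$. Moreover, $G(t_0)\to0$ whenever $P_m\to0$ and $G(0)\to0$.*

*Proof.* (a) Let $g^0$ be the mass function of the cutoff generated by $2M$ rivals of turnout $x$. Add an independent uniform $(0,1)$ variable to each count, and mark the resulting distributions with tildes. The $M$th largest of the actual rivals has density
$$\sum_i\ \sum_{|U|=M-1,\ i\notin U}\tilde f_{\lambda_i}\prod_{j\in U}(1-\tilde F_{\lambda_j})\prod_{j\notin U\cup\{i\}}\tilde F_{\lambda_j},$$
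with indices in $\{1,\dots,m-1\}$. The last product has at least $M$ factors. The comparison density is proportional to $\tilde f_x(1-\tilde F_x)^{M-1}\tilde F_x^M$. Since every $\lambda_j\ge x$, the ratio of the two densities is nondecreasing, term by term. Integrating over successive intervals shows that $g/g^0$ is nondecreasing.

By (1), $\partial_mP_m/P_m$ is the mean of $(t-1-x)/x$ under weights proportional to $g(t)f_x(t-1)$. Replacing $g$ by $g^0$ can only lower this mean. By (4), $\sqrt x$ times the lowered mean tends to $\mathbb E[Y\phi(Y)]/\mathbb E\phi(Y)$, where $Y$ has density proportional to $\phi(1-\Phi)^{M-1}\Phi^M$. For $z>0$, this density is larger at $z$ than at $-z$. The limit is therefore positive.

(b) We first show that $G(t_0)=o(G(t_0+1))$, by applying (5) along subsequences. If $\lambda_M\to\infty$, then $\xi_1,\dots,\xi_M$ all equal one with probability tending to one. If $\lambda_M$ is bounded, there are constants $C,C'$ such that, for $i\ge M$,
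$$-\log F_{\lambda_i}(t_0)\le C\lambda_i^{t_0+1}\le C'\Pr(\xi_i=1).$$
Since $\prod_{i=M}^{m-1}F_{\lambda_i}(t_0)\le G(t_0)\to0$, the mean of $\sum\xi_i$ diverges. Chebyshev's inequality then sends the right side of (5) to zero.

Now let $\Sigma=\sum_{t>t_0}g(t)f_x(t-2)$. We have $\Sigma\ge g(t_0+1)f_x(t_0-1)$ and $f_{x_0}(t_0-1)>0$, so $G(t_0)=o(\Sigma)$. For $t>t_0$, $f_x(t-1)\le(x/t_0)f_x(t-2)$. Eventually $x<t_0$, and (1) gives
$$\partial_mP_m\ge(1-x/t_0)\Sigma-G(t_0),\qquad P_m\le\Sigma+G(t_0).$$
This proves the first claim. The second follows from $P_m\ge\sum_{t=1}^{t_0}g(t)f_x(t-1)$, because $f_{x_0}(t-1)>0$ for these $t$. ∎

Proposition 4 identifies positive feedback: the fewer votes a laggard expects to cast, the less reason its members have to vote. The next lemma shows that, in the normal limit, a group's pivot is single-peaked in its own turnout.

**Lemma 2.** *Let $Y$ be an order statistic of finitely many independent normal variables with unit variances and arbitrary means. Put $u(y)=\mathbb E\phi(Y-y)$. If $u'(y)=0$, then $u''(y)<0$.*

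*Proof.* The Gaussian isoperimetric inequality states that the $\epsilon$-neighborhood of a Borel set of standard Gaussian measure $\Phi(a)$ has measure at least $\Phi(a+\epsilon)$. An order statistic is a 1-Lipschitz function. Hence the smooth bijection $t\mapsto\Phi^{-1}(\Pr(Y-y\le t))$ has derivative at least one. Its inverse $\psi$ satisfies $0<\psi'\le1$, and $Y-y$ is distributed as $\psi(Z)$ with $Z$ standard normal.

Thus $u'(y)=\mathbb E[\psi\phi(\psi)]$ and $u''(y)=\mathbb E[(\psi^2-1)\phi(\psi)]$, with $\psi$ evaluated at $Z$. Let $z_0$ be the zero of $\psi$, so that $\psi(z)^2\le(z-z_0)\psi(z)$. Using $u'(y)=0$ and then Gaussian integration by parts,
$$\mathbb E[\psi^2\phi(\psi)]\le\mathbb E[Z\psi\phi(\psi)]=\mathbb E[\psi'(1-\psi^2)\phi(\psi)]<\mathbb E\phi(\psi).\qquad∎$$

### 4.2 Voting Calculus and Stability

A profile is an equilibrium if $\zeta P_k\ge c$ for every active group and $\zeta P_k\le c$ for every unexhausted group. We call an equilibrium *slack* if some group is active and no laggard is exhausted.

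Out of equilibrium, each group follows the replicator dynamic at its own speed $s_k>0$:
$$\dot\lambda_k=s_k\lambda_k(1-p_k)(\zeta P_k-c).\tag{6}$$
Following the idea of Arrow and McManus (1958), we call an equilibrium *stable* if it is Lyapunov stable for every choice of speeds.

**Lemma 3.** *At a stable equilibrium, let $I$ be any set of active, unexhausted groups. Then $(\partial_jP_i)_{i,j\in I}$ has no eigenvalue with positive real part.*

*Proof.* Holding the inactive and exhausted groups fixed defines an invariant face for (6). On this face the Jacobian is $DJ$, where $J=(\partial_jP_i)$ and the speeds can make $D$ any positive diagonal matrix. Take $D$ equal to one on $I$ and to $\epsilon$ elsewhere. As $\epsilon\to0$, the eigenvalues of $DJ$ tend to those of the $I$ block, together with zeros. An eigenvalue with positive real part would therefore give instability for small $\epsilon$. ∎

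## 5 Competition for Several Prizes

For large $\zeta/c$, Proposition 3 shows that the equation $\zeta S_m(x)=c$ has a largest root $\ell_m$. It satisfies
$$\ell_m\sim(\kappa_{M,m}\,\zeta/c)^2\qquad\text{as }\zeta/c\to\infty.\tag{7}$$

**Theorem 1 (The $2M$ rule).** *For each $M\ge1$ there is a threshold $\theta_M$ such that the following hold whenever $\zeta/c>\theta_M$, for either floor, every $K>M$ and all group sizes $n_k\ge1$.*

*(i) Let $W$ be a set of $m$ groups with $M+1\le m\le2M$ and $n_k>\ell_m$ for $k\in W$. The profile with turnout $\ell_m$ on $W$ and zero elsewhere is an equilibrium. It is asymptotically stable at every choice of speeds.*

*(ii) No other slack equilibrium is stable. Any other slack equilibrium whose active groups have equal turnouts is unstable at every choice of speeds.*

*(iii) If every $n_k\ge(\zeta/c)^2$, there are exactly $\sum_{m=M+1}^{2M}\binom Km$ stable equilibria with positive turnout.*

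*Proof.* (i) By Proposition 3, there is $L\ge2$ such that $S_m'(x)<0$ and $mF_x(1)<S_m(x)$ for all $x\ge L$ and $M<m\le2M$. For large $\zeta/c$, $\ell_m$ is the only root above $L$.

An inactive group is pivotal only if some active group casts at most one vote. Its pivot is therefore at most $mF_{\ell_m}(1)<c/\zeta$, so the profile is an equilibrium. In the Jacobian of (6), the row of an inactive group has a negative diagonal entry and no other nonzero entry.

The active block is $DJ$, where $J$ has a common diagonal entry and a common off-diagonal entry $b$. Proposition 2 gives $b>0$. The eigenvalues of $J$ are $S_m'(\ell_m)$ and $S_m'(\ell_m)-mb$, both negative. Since $DJ$ is similar to the negative definite matrix $D^{1/2}JD^{1/2}$, the equilibrium is asymptotically stable.

(ii) We show that, for large $\zeta/c$, every slack equilibrium that passes the test of Lemma 3 is listed in (i). Otherwise there is a sequence of unlisted slack equilibria that pass the test, with $\zeta/c\to\infty$. Here $K$ and the group sizes may vary, and we pass to subsequences freely. Use the labeling of Section 4.1. Then
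$$P_1\ge P_m=c/\zeta\to0,\qquad \partial_mP_m\le0.\tag{8}$$

*1) More than $M$ groups are active.* If $m\le M$, then $T_m=\iota$. For $\iota=0$ this gives $P_m=0$, which is impossible. For $\iota=1$ it gives $P_m=e^{-x}$. An inactive group exists, and its pivot is at least $\Pr(A_m\le1)>e^{-x}=c/\zeta$. This contradicts equilibrium.

*2) The laggard's turnout diverges.* Suppose $x\to x_0<\infty$. By Proposition 4(b) and (8), $G(0)$ is eventually bounded away from zero, so $\iota=0$. Also $g(1)\le e^xP_m\to0$, so $G(0)/G(1)\to1$.

By (5), $\Pr(\sum\xi_i\ge M)\to0$, where $\Pr(\xi_i=1)=\lambda_i/(1+\lambda_i)$. This forces $\lambda_M\to0$. It also forces $\sum_{i\ge M}\lambda_i\to0$, since otherwise a partial sum of the $\xi_i$ would have a Poisson limit with positive mean. Hence
$$\sigma:=\sum_{i\ge M}(e^{\lambda_i}-1)\to0.$$
In particular, groups $m-1$ and $m$ are eventually unexhausted.

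Let $N$ count the groups among $1,\dots,m-2$ that cast a vote, and put $h=\Pr(N=M-1)>0$. The probability that exactly the groups in a set $U$ do so is proportional to $\prod_{i\in U}(e^{\lambda_i}-1)$. Every set of size at least $M$ contains an index $i\ge M$. Removing such an index shows that
$$\Pr(N=r+1)\le\sigma\Pr(N=r)\qquad\text{for }r\ge M-1.$$
For $\{i,j\}=\{m-1,m\}$, it follows that
$$P_j\le\Pr(T_j\ge1)\le\lambda_ih+\Pr(N\ge M)=o(h).$$

By (3), $\partial_jP_j\ge-P_j$. If $A_i=A_j=0$ and $N=M-1$, an extra vote in group $i$ makes group $j$ pivotal. So (3) also gives $\partial_iP_j\ge he^{-\lambda_i-\lambda_j}-P_j$. The block of these two groups eventually has positive off-diagonal entries and positive row sums. It therefore has a positive eigenvalue and fails the test.

Thus $x\to\infty$. Proposition 4(a) and (8) now give $m\le2M$, and we may take $m$ fixed.

*3) All active turnouts are $x+O(\sqrt x)$.* Suppose first that $(\lambda_M-x)/\sqrt x\to\infty$. Take $t=\lceil x+\sqrt x\rceil$ and $t'=\lceil x+2\sqrt x\rceil$. The inequality $F_y(s-1)\le(s/y)F_y(s)$ gives, for $i\le M$,
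$$F_{\lambda_i}(t)/F_{\lambda_i}(t')\le(t'/\lambda_M)^{t'-t}\to0 .$$
By (5), $G(t)=o(G(t'))$. By (4), the quantity $x[f_x(s-2)-f_x(s-1)]$ is uniformly bounded, and it exceeds a positive constant for $t<s\le t'$. It is also positive for $s>t'$. Equation (1) then gives $\partial_mP_m>0$, contrary to (8).

So $\lambda_M=x+O(\sqrt x)$. Since
$$\min_{i<m}A_i\le T_m\le\max\{1,A_M,\dots,A_{m-1}\},$$
the variables $(T_m-x)/\sqrt x$ are tight. By (4), $\liminf\sqrt xP_m>0$.

Similarly, $T_1\le\max\{1,A_{M+1},\dots,A_m\}$. If $(\lambda_1-x)/\sqrt x\to\infty$, then $(T_1-\lambda_1)/\sqrt{\lambda_1}\to-\infty$ in probability. In that case (4) gives $\sqrt{\lambda_1}P_1\to0$, which contradicts $P_1\ge P_m$. We may therefore assume that $(\lambda_i-x)/\sqrt x\to\mu_i<\infty$ for every active $i$.

*4) Active turnouts are exactly equal.* Let $V(a,b)$ be the pivot of a group with turnout $a$ whose active rivals have turnouts $b,\lambda_2,\dots,\lambda_{m-1}$. Then $P_m=V(x,\lambda_1)$ and $P_1=V(\lambda_1,x)$. Put
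$$u_x(y)=\sqrt x\,V(x+y\sqrt x,\lambda_1).$$
By (4) and the central limit theorem, $u_x$ and its first two derivatives converge uniformly on $[0,\mu_1+1]$ to those of the function $u$ in Lemma 2. Here $Y$ is the $M$th largest of normal variables with means $\mu_1,\dots,\mu_{m-1}$.

By compactness, $u_x''$ is eventually negative at every zero of $u_x'$ in this interval. Since $u_x'(0)\le0$ by (8), it follows that $u_x'<0$ on $(0,\mu_1+1]$. If $\lambda_1>x$, this fact and Proposition 2 give
$$P_m=V(x,\lambda_1)>V(\lambda_1,\lambda_1)>V(\lambda_1,x)=P_1,$$
contrary to (8). Thus all active groups are laggards, none is exhausted, and $\zeta S_m(x)=c$ with $x>L$. The equilibrium is listed in (i), which is the desired contradiction.

Finally, an unlisted slack equilibrium with equal active turnouts has a symmetric matrix $J$. Because it fails the test, $J$ has a positive eigenvalue. So does $D^{1/2}JD^{1/2}$ for every positive diagonal $D$.

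(iii) Any active group satisfies $c/\zeta\le P_k<\lambda_k^{-1/2}$, so $\lambda_k<(\zeta/c)^2\le n_k$. The same bound applies to $\ell_m$. Parts (i) and (ii) now give the count. ∎

For $M=1$, the stable slack equilibria are the high-turnout contests between two groups. For the penalty rule, $M=K-1$, the only admissible number is $m=K$. With large groups, that rule has exactly one stable equilibrium with positive turnout. Between these extremes, a party can keep all $K$ large groups active if and only if it rewards at least half of them.

Both restrictions in the theorem are needed. Without slackness, a sufficiently large prize makes full turnout by all groups a strict, and hence stable, equilibrium. Small prizes also behave differently. For $M=\iota=1$, we have $P_k=1-\lambda_k+O(|\lambda|^2)$ near zero, where the matrix $J$ is close to minus the identity. When $\zeta$ barely exceeds $c$, there is therefore a stable symmetric equilibrium in which all $K$ groups have very small turnout.

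## 6 Equilibrium Voting Behavior with Two Parties

The upper bound does not depend on groups having equal pivots, so it survives in a much richer model. Let party $\mathcal A$ offer prizes $v_1\ge\dots\ge v_M>0$, with $v_r=0$ for $r>M$. A group receives $v_r$ if it casts at least one vote for $\mathcal A$ and exactly $r-1$ groups cast more. Members of group $k$ vote for party $\mathcal B$ with probability $q_k$. That party may use any bounded reward rule based on its own votes.

As in SBL, the election is decided by majority with a fair coin for ties, and each voter privately values a victory by $\mathcal A$. Let $\tau_k(p)$ be the upper $p$-quantile of these valuations in group $k$, and let $c_k$ be its voting cost. We assume that $\tau_k$ is continuously differentiable on $[0,1]$ and that, for some constant $C_0$,
$$|\tau_k|\le C_0,\qquad|\tau_k'|\le C_0,\qquad 1/C_0\le c_k\le C_0.\tag{9}$$
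This covers SBL's uniform valuations as well as the absence of policy differences.

Let $\Lambda=\sum_k\lambda_k$, and let $B$ be the total vote for $\mathcal B$. The outcome pivot is $OP=\frac12\mathbb E[f_\Lambda(B)+f_\Lambda(B-1)]$. Write $P_k^{(r)}$ for the pivot with $r$ prizes and floor one. Relative to abstaining, the marginal supporter of $\mathcal A$ in group $k$ gains
$$\Delta_k=\tau_k(p_k)\,OP+\sum_{r=1}^M(v_r-v_{r+1})P_k^{(r)}-c_k .$$
Equation (6) becomes $\dot\lambda_k=s_k\lambda_k(1-p_k-q_k)\Delta_k$. Support for $\mathcal B$ adjusts analogously, at its own speeds. Stability again means stability at all speeds. The terms *active* and *laggard* refer to support for $\mathcal A$.

**Theorem 2.** *For each $M$ and $C_0$ there is a threshold $\theta$ with the following property. If (9) holds and $v_M$ and all $n_k$ exceed $\theta$, then every stable equilibrium in which some laggard has $p_k+q_k<1$ has at most $2M$ active groups.*

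*Proof.* Otherwise, take a sequence of counterexamples with $v_M\to\infty$ and $\min_kn_k\to\infty$. Label the laggard in question $m$, with turnout $x$. It contains both supporters of $\mathcal A$ and abstainers, so $\Delta_m=0$. Hence $v_MP_m^{(M)}\le2C_0$, and $P_m^{(M)}\to0$.

A vote is pivotal when nobody else supports $\mathcal A$. Thus $P_m^{(M)}\ge e^{-\Lambda}$, and $\Lambda\to\infty$. By (4), $OP=O(\Lambda^{-1/2})$ and $\partial_mOP=O(\Lambda^{-1})$, whatever the distribution of $B$. In particular,
$$\sum_r(v_r-v_{r+1})P_m^{(r)}\ge1/C_0-o(1).$$

Along a subsequence, there is $\delta>0$ such that
$$\partial_mP_m^{(r)}\ge\frac{\delta\,P_m^{(r)}}{\sqrt{1+x}}\qquad\text{for all }r\le M.$$
If $x\to\infty$, this is Proposition 4(a), since $m>2M\ge2r$. If $x$ converges, Proposition 4(b) gives $G(t_0)\to0$ for the cutoff with $M$ prizes. The cutoffs with fewer prizes are at least as large, so Proposition 4(b) applies to each of them.

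Since $x\le\Lambda$, we conclude that eventually
$$\partial_m\Delta_m\ge\frac{\delta\,(1/C_0-o(1))}{\sqrt{1+\Lambda}}-O\!\left(\frac1\Lambda\right)-O\!\left(\frac1{n_m\sqrt\Lambda}\right)>0 .$$
The argument of Lemma 3, applied to the coordinate $\lambda_m$, shows that the equilibrium is not stable. ∎

Under these assumptions, neither a close election nor a graded schedule of prizes lets a party keep more than $2M$ groups active. Applied to both parties with $M=1$, the theorem gives the ceiling of four groups that SBL propose.

## 7 Asymmetry and the Organization of Groups

We return to the model of Section 3.

### 7.1 Asymmetric Equilibria

In proving their Proposition 7, SBL infer that unexhausted active groups have equal turnouts. That inference is valid for two active groups but fails for three. A classification of stable equilibria must therefore examine unequal profiles.

**Proposition 5.** *Let $M=1$ and $K=3$. There are arbitrarily large values of $\zeta/c$ at which, for sufficiently large groups, there is an equilibrium $(\alpha x,x,x)$ with $x>0$, $3/2<\alpha<3$ and no exhausted group.*

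*Proof.* Fix $\alpha>1$ and let $x\to\infty$. Put $\eta=\Pr(A_2=A_1+1)$. Then $\Pr(A_1=A_2+1)=\alpha\eta$. By Skellam's (1946) formula, with $I_1$ the modified Bessel function,
$$\eta=\alpha^{-1/2}e^{-(\alpha+1)x}I_1(2x\sqrt\alpha)=e^{-x(\sqrt\alpha-1)^2+o(x)}.$$
Markov's inequality applied to $\alpha^{(A_2+A_3-2A_1)/3}$ gives
$$\Pr(A_2+A_3+2\ge2A_1)\le\alpha^{2/3}e^{-x(\alpha+2-3\alpha^{1/3})}=o(\eta),$$
because $1+2\sqrt\alpha>3\alpha^{1/3}$.

Outside this event, group 2 is pivotal exactly when $A_1=A_2+1$. Group 1 is pivotal exactly when $A_2$ or $A_3$ equals $A_1+1$, and they cannot both do so. Hence $P_1\sim2\eta$ and $P_2=P_3\sim\alpha\eta$.

For large $x$, the difference $P_1-P_2$ therefore changes sign between $\alpha=3/2$ and $\alpha=3$. At a zero of this difference, set $\zeta/c=1/P_2>\sqrt x$. ∎

### 7.2 How Politicians Should Pool Contests

For rival prizes, SBL advise dividing the wards into pairs, with one prize per pair. Theorem 1 offers an alternative: place all $2M$ wards in one contest for $M$ prizes. Both designs are stable. As turnout grows, ties become rare, so both pay the same prize to $M$ wards with probability tending to one.

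**Proposition 6.** *Take $2M$ groups with $n_k\ge(\zeta/c)^2$. As $\zeta/c\to\infty$, the ratio of total turnout in the pooled contest to that in the $M$ paired contests, at the stable equilibria with all groups active, tends to $4\pi\kappa_{M,2M}^2$. This number equals $1$ at $M=1$, increases strictly with $M$, and tends to $2$.*

*Proof.* The limit follows from (7) and $\kappa_{1,2}=1/(2\sqrt\pi)$. We have $\kappa_{M,2M}=\mathbb E\phi(Y_M)$, where $Y_M$ is the median of $2M-1$ independent standard normal variables. Its density is proportional to $\phi\,[\Phi(1-\Phi)]^{M-1}$. Raising $M$ reweights this density by a strictly decreasing function of $|z|$, which strictly raises $\mathbb E\phi(Y_M)$. Finally, $Y_M\to0$ in probability, and $4\pi\phi(0)^2=2$. ∎

The pooled contest works better because the median of many rivals is a more predictable target than a single rival, so each vote is more likely to be decisive. Its drawback is coordination. For $M\ge2$ it also has stable equilibria in which only some wards compete.

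## 8 Conclusions

The contrast between prizes and penalties found by SBL reflects the share of competitors who win. When fewer than half of the active groups can be rewarded, falling behind discourages the weakest group and the race unravels. When at least half can be rewarded, an even race corrects itself. For large prizes and slack equilibria, this yields a complete list of the stable outcomes without policy differences. Under the assumptions of Theorem 2, it yields the ceiling of $2M$ groups in two-party elections.

Two questions remain. Our thresholds come from compactness arguments, so we do not know how fast they grow with $M$. Also, we show that unequal slack equilibria are unstable at some adjustment speeds, and we leave open whether they are unstable at all speeds.

## References

Arrow, K. J., and M. McManus. 1958. "A Note on Dynamic Stability." *Econometrica* 26.

Borell, C. 1975. "The Brunn–Minkowski Inequality in Gauss Space." *Inventiones Mathematicae* 30.

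Cox, G. W. 1994. "Strategic Voting Equilibria under the Single Nontransferable Vote." *American Political Science Review* 88.

Fey, M. 1997. "Stability and Coordination in Duverger's Law." *American Political Science Review* 91.

Gaba, A., I. Tsetlin and R. L. Winkler. 2004. "Modifying Variability and Correlations in Winner-Take-All Contests." *Operations Research* 52.

Lazear, E. P., and S. Rosen. 1981. "Rank-Order Tournaments as Optimum Labor Contracts." *Journal of Political Economy* 89.

Lillo, R. E., A. K. Nanda and M. Shaked. 2001. "Preservation of Some Likelihood Ratio Stochastic Orders by Order Statistics." *Statistics and Probability Letters* 51.

Myerson, R. B. 1998. "Population Uncertainty and Poisson Games." *International Journal of Game Theory* 27.

Perrin, O., and E. Redside. 2007. "Generalization of Simmons' Theorem." *Statistics and Probability Letters* 77.

Skellam, J. G. 1946. "The Frequency Distribution of the Difference between Two Poisson Variates Belonging to Different Populations." *Journal of the Royal Statistical Society* 109.

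Smith, A., and B. Bueno de Mesquita. 2012. "Contingent Prize Allocation and Pivotal Voting." *British Journal of Political Science* 42.

Smith, A., B. Bueno de Mesquita and T. LaGatta. 2016. "Group Incentives and Rational Voting." arXiv:1106.3102, version of February 22, 2016.

Sudakov, V. N., and B. S. Tsirelson. 1974. "Extremal Properties of Half-Spaces for Spherically Invariant Measures." *Zapiski Nauchnykh Seminarov LOMI* 41.
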